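# Maximal Lotteries from Small Urns: A Sharp Threshold for the Mutation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An urn holds $N$ balls, each carrying the name of one of $d$ alternatives. Random voters compare random pairs of balls, and the loser takes the name of the winner. With probability $r$, a round instead gives a random ball a random name. Brandl and Brandt showed that the winners approximate a maximal lottery when $r$ is small and the urn is large enough for its contents to stay near such a lottery. We ask what is needed if only the winners matter. For $d\ge4$, their long-run distribution is asymptotically maximal for all preference profiles if and only if $r\to0$ and $rN\log N/d\to\infty$. The decisions can therefore be right even though the urn is almost never near a maximal lottery. Moreover, the number of balls required for a fixed small error is of order $d/\log d$, which is less than the number of alternatives.

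## 1 Introduction

Pairwise majorities can cycle, and then every alternative is defeated by some other. Randomization resolves this difficulty, since there is always a lottery that no alternative defeats in expectation. These *maximal lotteries* (Fishburn, 1984) are usually found by collecting all preferences and solving a linear program.

Brandl and Brandt (2024) showed that an urn can do the same job. In their process, a random voter chooses between two randomly drawn balls. Her choice is the decision of that round, and its label is copied onto the other ball. Occasional mutations keep alternatives from disappearing for good. If the mutation rate $r$ is small and the number of balls $N$ is large enough given $r$, the contents of the urn are close to a maximal lottery in most rounds. The guarantee for the winners is derived from this fact.

The argument needs the urn to be *representative*, that is, to hold the alternatives in roughly the right proportions. Brandl and Brandt point out that this generally fails if $r$ is too small relative to $1/N$. What affects the voters, however, is the sequence of decisions. Does the urn have to be representative for the decisions to be right?

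### 1.1 Good Decisions from an Unrepresentative Urn

We show that it does not, and we determine what is needed instead. The relevant quantity is
$$\lambda=\frac{rN\log N}{d},$$
the expected number of mutations to a given alternative in $N\log N$ rounds. No alternative defeats the long-run distribution of winners by an expected margin of more than $3r+60/\lambda$. Conversely, with at least four alternatives, the worst-case margin vanishes only if $r\to0$ and $\lambda\to\infty$.

The logarithm has two consequences.

*Rare mutations.* For fixed $d$, the process works in the range $1/(N\log N)\ll r\ll1/N$. We exhibit a Condorcet cycle for which, throughout this range, the urn is almost always dominated by one of three competing groups of alternatives. The groups take turns, and the lengths of their turns produce the maximal lottery.

*Small urns.* For a fixed small error, the least sufficient number of balls is $\Theta(d/\log d)$. Such an urn contains a vanishing fraction of the alternatives at any time. Still, no alternative beats its decisions by more than the permitted error.

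### 1.2 Applications Beyond Voting

If balls are read as individuals and labels as strategies, the process describes a finite population that plays a symmetric zero-sum game and learns by imitation. Our result says when average play in this population approaches a Nash equilibrium. With $N$ rounds as one generation, a vanishing number of mutants per generation is enough.

Section 2 introduces the model and Section 3 states the results. Section 4 derives two elementary lower bounds from profiles with a Condorcet winner. Section 5 discusses related work. The main proofs are in the Appendix.

## 2 The Model

Let $[d]=\{1,\dots,d\}$, $d\ge2$, be the set of alternatives and $\Delta$ the set of lotteries over it. We write $|\cdot|$ for the $L^1$-norm, $e_i$ for the $i$th unit vector, and $\log$ for the natural logarithm.

### 2.1 Maximal Lotteries

A preference profile $R$ assigns an asymmetric relation on $[d]$ to each of finitely many voters. Let $A_{ij}$ be the fraction of voters who prefer $i$ to $j$ minus the fraction who prefer $j$ to $i$. The *regret* of $p\in\Delta$ is
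$$\operatorname{reg}(p)=\max_{i\in[d]}(Ap)_i\in[0,1].$$
A lottery is *maximal* if its regret is zero. Regret is 1-Lipschitz in $p$. For a fixed profile, compactness shows that a sequence of lotteries approaches the set of maximal lotteries if and only if its regret tends to zero.

**Example 1 (Condorcet cycle with a clone).** Three voters have the rankings
$$3\succ4\succ2\succ1,\qquad 1\succ3\succ4\succ2,\qquad 2\succ1\succ3\succ4 .$$
Call $\{1\}$, $\{2\}$, and $\{3,4\}$ *classes* 1, 2, and 3. With indices modulo 3, class $i+1$ beats class $i$ by a margin of $1/3$. The unique maximal lottery is $(\frac13,\frac13,\frac13,0)$.

For $d\ge4$, let $R^d$ be obtained by adding $d-4$ *inferior* alternatives at the bottom of the first two rankings and at the top of the third. Each class beats each inferior alternative by a margin of $1/3$.

### 2.2 The Urn Process

We use the formal model of Brandl and Brandt (2024). Fix $N\ge2$ and $r\in(0,1)$. A state is a vector $n\in\mathbb N_0^d$ of ball counts with sum $N$, and $x=n/N$.

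With probability $1-r$, a round is a comparison. Two balls are sampled with replacement, a random voter picks the winner (by a coin toss if she prefers neither), and the other ball receives the winner's label. With probability $r$, a random ball receives a uniformly random label. Put
$$\mu=\frac r{1-r},\qquad\theta=\frac{\mu N}d,\qquad q_{jl}(n)=\frac{n_j}N\big((1+A_{lj})n_l+\theta\big)\quad(j\ne l).$$
A round moves $n$ to $n-e_j+e_l$ with probability $\frac{1-r}Nq_{jl}(n)$. This chain is irreducible. It has the same stationary distribution $\pi$ as the continuous-time chain with generator
$$\mathcal L\phi(n)=\sum_{j\ne l}q_{jl}(n)\big(\phi(n-e_j+e_l)-\phi(n)\big),$$
which we use from now on. In particular, $\mathbb E_\pi\mathcal L\phi=0$ for every function $\phi$.

With $\mu'=\mu(1-1/d)$, the count $n_i$ increases and decreases at the respective rates
$$n_i\big(1-x_i+(Ax)_i\big)+\theta(1-x_i)\qquad\text{and}\qquad n_i\big(1-x_i-(Ax)_i+\mu'\big).\tag{1}$$

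### 2.3 The Distribution of Winners

A comparison in state $n$ is won by $i$ with probability $x_i(1+(Ax)_i)$. By the ergodic theorem, the empirical distribution of winners converges almost surely, from every initial state, to the lottery $w$ given by
$$w_i=\mathbb E_\pi\big[x_i(1+(Ax)_i)\big].$$
Let $\bar x=\mathbb E_\pi x$. Applying $\mathbb E_\pi\mathcal Ln_i=0$ to (1) gives
$$2\,\mathbb E_\pi[x_i(Ax)_i]=\mu\Big(\bar x_i-\frac1d\Big),\qquad\text{and hence}\qquad|w-\bar x|\le\mu.\tag{2}$$
We denote by $\operatorname{Reg}(N,r,d)$ the supremum of $\operatorname{reg}(w)$ over all profiles on $d$ alternatives.

## 3 The Result

Informally, the result is as follows.

> *The winners approximate a maximal lottery for every profile precisely when mutations are rare and each alternative is nevertheless produced by many mutations in the course of $N\log N$ rounds.*

The first theorem is a bound that holds for all values of the parameters.

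**Theorem 1.** *For all $N$, $r$, and $d$,*
$$\operatorname{Reg}(N,r,d)\le3r+\frac{60\,d}{rN\log N}.$$
*If $rN\ge2d$, the second term can be omitted.*

The second theorem shows that this bound identifies the exact range in which the process works.

**Theorem 2.** *Along any sequence of triples $(N,r,d)$ with $d\ge4$,*
$$\operatorname{Reg}(N,r,d)\to0\qquad\text{if and only if}\qquad r\to0\ \text{ and }\ \frac{rN\log N}d\to\infty .$$
*This remains true if all voters are required to have linear orders.*

To prove Theorem 1, we follow one alternative $i$. While it has many balls, $\log n_i$ grows at a rate of about $2(Ax)_i$. Since $\log n_i$ is bounded, $i$ cannot keep a positive average margin. The difficulty is that $i$ may be absent just when it would do well.

However, a few balls need a time of order $\log N$ to influence the rest of the urn. During that time, they behave like a branching process with immigration in an environment that does not react to them. We show that, whatever this environment is, the expected logarithmic growth of the process falls short of its accumulated growth rate by only $O(1/\theta)$. The loss per unit of time is thus $O(1/(\theta\log N))$.

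For the converse, we show that if $\lambda$ stays bounded, the urn for $R^d$ spends a positive fraction of its time waiting for a missing class to return. The class with two members returns twice as fast as the others, and this biases the winners.

Let $N(\varepsilon,d)$ be the least $N$ such that $\operatorname{Reg}(N,r,d)\le\varepsilon$ for some $r$.

**Corollary 1.** *There is $\varepsilon_0>0$ such that for every fixed $\varepsilon\in(0,\varepsilon_0)$, as $d\to\infty$,*
$$\frac d{\log d}\le N(\varepsilon,d)\le\frac{720+o(1)}{\varepsilon^2}\cdot\frac d{\log d}.$$

*Proof.* With $r=\varepsilon/6$, Theorem 1 gives regret at most $\varepsilon$ once $N\log N\ge720d/\varepsilon^2$. For the lower bound, let $\varepsilon_0$ be the infimum of $\operatorname{Reg}(N,r,d)$ over all triples with $d\ge4$ and $N\log N\le d$. It is positive by Theorem 2. Finally, $N<d/\log d$ implies $N\log N\le d$. ∎

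Example 1 shows how far the urn and the decisions can come apart.

**Proposition 1.** *Consider the profile $R^4$, and let $N\to\infty$ and $r\to0$.*

1. *If $rN\to0$, the share of balls held by the largest class tends to 1 in probability under $\pi$.*
2. *The lottery $w$ converges to the maximal lottery if and only if $rN\log N\to\infty$.*
3. *If $rN\log N\to0$, the probabilities that $w$ assigns to the three classes converge to $(\frac25,\frac15,\frac25)$.*

For instance, with $r=1/(N\sqrt{\log N})$, the urn is far from the maximal lottery in almost all rounds, while the winners converge to it.

**Remark 1 (Preferences that react to the urn).** It matters that the profile is fixed. Suppose all voters rank alternative 1 first while it is absent from the urn and last while it is present. By (1), $n_1$ is then a birth–death chain. The ratio of the stationary probabilities of $k+1$ and $k$ is at most $\theta$ for $k+1<N$, and at most 1 for $k+1=N$. As $\theta\to0$, alternative 1 is thus unanimously preferred to the winner in all but an $O(\theta)$ fraction of the comparisons. In the range $rN\ll d$, Theorem 1 therefore cannot follow from a regret bound against adaptive adversaries.

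**Remark 2 (Limitations).** We have not optimized the constants, and the bound in Corollary 1 drops below $d$ only for very large $d$. The results concern the long run and do not address the speed of convergence. We do not know whether the rate $1/\lambda$ in Theorem 1 is optimal, or whether the condition of Theorem 2 is necessary for $d=3$.

## 4 The Case of a Condorcet Winner

Profiles with a Condorcet winner already rule out frequent mutations and extremely small urns.

**Lemma 1.** *For $d\ge4$, even among profiles of linear orders,*
$$\operatorname{Reg}(N,r,d)\ge\frac r8\qquad\text{and}\qquad\operatorname{Reg}(N,r,d)\ge\min\Big\{\frac18,\frac{\log d}{24N}\Big\}.$$

*Proof.* Let $\beta\in[0,\frac12]$ be rational. Suppose a fraction $(1+\beta)/2$ of the voters rank alternative 1 first and the others rank it last. Then $(Ax)_1=\beta(1-x_1)$, so
$$\operatorname{reg}(w)\ge\beta(1-w_1)=\beta\,\mathbb E_\pi[(1-x_1)(1-\beta x_1)]\ge\frac\beta2(1-\bar x_1).$$
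By (2), $\mu(\bar x_1-1/d)\le1-\bar x_1$. Hence $1-\bar x_1\ge r(1-1/d)\ge r/2$, and $\beta=\frac12$ gives the first bound.

By (1), $n_1$ is a birth–death chain. Compared with the case $\beta=0$, each ratio of consecutive stationary probabilities is multiplied by a factor between 1 and $\frac{1+\beta}{1-\beta}\le e^{3\beta}$. Each stationary probability thus grows by a factor of at most $e^{3\beta N}$. For $\beta=0$, (2) gives $\bar x_1=1/d$, so in general $\bar x_1\le e^{3\beta N}/d$.

If $\beta\le\log d/(6N)$, it follows that $\bar x_1\le d^{-1/2}\le\frac12$ and $\operatorname{reg}(w)\ge\beta/4$. Taking the supremum over admissible $\beta$ gives the second bound. ∎

## 5 Discussion

### 5.1 Equilibrium Learning

The use of logarithms to control time averages is classical for the replicator equation (Hofbauer and Sigmund, 1998). It also underlies regret bounds for algorithms such as Exp3 (Auer et al., 2002). Dudík et al. (2015) use algorithms of this kind to learn maximal lotteries from pairwise comparisons. Exp3 keeps a positive weight for every alternative, whereas the urns of Corollary 1 keep no record of most alternatives. Our proof adds to the logarithmic argument a bound on what is lost by forgetting them.

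### 5.2 Evolutionary Game Theory

The following results are the closest to ours.

**Brandl and Brandt (2024)** fix the profile and $r$, let $N$ grow, and then let $r$ vanish. They give explicit parameters when there is a Condorcet winner. Theorem 1 gives explicit parameters for all profiles and covers a range in which their conclusion about the contents of the urn is false. Knebel et al. (2015) prove convergence of time averages for a deterministic counterpart of the process.

**Fudenberg and Imhof (2006)** let the mutation rate vanish first, which reduces an imitation process to a chain on monomorphic states. Part 3 of Proposition 1 is an instance of this kind of behavior.

**Wu et al. (2012)** ask when that reduction is accurate. For games with two strategies other than coexistence games, they show that mutation rates small compared with $1/(N\log N)$ suffice. Yang et al. (2017) analyze the period of rock–paper–scissors cycles in terms of the time spent waiting for mutants and the time they need to spread.

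**Kim and Seo (2021)** study the inclusion process, whose rates resemble $q_{jl}$. In the regime corresponding to $\theta\log N\to0$, they describe the motion of the condensate for several classes of non-reversible systems. Harmonic numbers also serve as test functions in their work.

**Antal et al. (2009)** compute average strategy frequencies for arbitrary mutation rates under weak selection. In our terms, this means margins much smaller than $1/N$.

| | Regime | Conclusion |
|---|---|---|
| Brandl and Brandt | $N\to\infty$, then $r\to0$ | urn and winners near a maximal lottery |
| Fudenberg and Imhof | $r\to0$, $N$ fixed | chain on monomorphic states |
| Wu et al. | $rN\log N\ll1$, two strategies | accuracy of that chain |
| Antal et al. | weak selection | expansion of average frequencies |
| Theorems 1 and 2 | $N$, $r$, and $d\ge4$ vary freely | winners asymptotically maximal iff $r\to0$, $\lambda\to\infty$ |

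The scale $1/(N\log N)$ is thus known from the study of very rare mutations. To our knowledge, it is new that average play is in equilibrium in every symmetric zero-sum game as soon as this scale is exceeded by an unbounded factor, and that no bounded factor suffices.

Two further tools are borrowed. The generating function in Lemma 3 goes back to Kendall (1948). Comparing rare types to branching processes with immigration over logarithmic times is an established technique in population dynamics (see, e.g., Champagnat et al., 2021).

## References

- T. Antal, A. Traulsen, H. Ohtsuki, C. E. Tarnita, and M. A. Nowak. Mutation-selection equilibrium in games with multiple strategies. *J. Theor. Biol.* 258, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 2002.
- F. Brandl and F. Brandt. A natural adaptive process for collective decision-making. *Theor. Econ.* 19, 2024. arXiv:2103.14351.
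- N. Champagnat, S. Méléard, and V. C. Tran. Stochastic analysis of emergence of evolutionary cyclic behavior in population dynamics with transfer. *Ann. Appl. Probab.* 31, 2021.
- M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.
- P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.* 51, 1984.
- D. Fudenberg and L. A. Imhof. Imitation processes with small mutations. *J. Econ. Theory* 131, 2006.
- J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.
- D. G. Kendall. On the generalized "birth-and-death" process. *Ann. Math. Statist.* 19, 1948.
- S. Kim and I. Seo. Condensation and metastable behavior of non-reversible inclusion processes. *Commun. Math. Phys.* 382, 2021. arXiv:2007.05202.
- J. Knebel, M. F. Weber, T. Krüger, and E. Frey. Evolutionary games of condensates in coupled birth–death processes. *Nat. Commun.* 6, 2015.
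- B. Wu, C. S. Gokhale, L. Wang, and A. Traulsen. How small are small mutation rates? *J. Math. Biol.* 64, 2012.
- Q. Yang, T. Rogers, and J. H. P. Dawes. Demographic noise slows down cycles of dominance. arXiv:1708.00632, 2017.

# APPENDIX: Proofs

Appendix A proves Theorem 1. It bounds the gap between an alternative's margin and its logarithmic growth, pointwise when the alternative is common and over a time window when it is rare. Appendix B analyzes $R^d$ by applying the identity $\mathbb E_\pi\mathcal L\phi=0$ to a sequence of test functions. This yields Theorem 2 and Proposition 1.

In place of the logarithm, both parts use the harmonic numbers
$$H(k)=\sum_{j=1}^k\frac1j=\int_0^1\frac{1-(1-v)^k}v\,dv,\qquad H(0)=0.\tag{3}$$

## A The Return of a Rare Alternative

Fix a profile and an alternative $i$, and assume $r\le\frac12$, so that $\mu\le1$. Write $a=(Ax)_i$ and define
$$g(n)=2a-\mu-\mathcal LH(n_i).$$
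Then $\mathbb E_\pi g=2(A\bar x)_i-\mu$.

**Lemma 2.** *In every state, $g\le(2-\theta)^+/(n_i+1)$.*

*Proof.* We have $|a|\le1-x_i$. By (1),
$$\mathcal LH(n_i)\ge\frac{n_i(1-x_i+a)+\theta(1-x_i)}{n_i+1}-(1-x_i-a+\mu'),$$
with equality unless $n_i=0$. The right-hand side equals
$$2a-\mu'-\frac{(1-\theta)(1-x_i)+a}{n_i+1},$$
and the numerator is at most $(2-\theta)(1-x_i)$. ∎

The next lemma concerns a branching process with immigration in an arbitrary deterministic environment.

**Lemma 3.** *Let $0<\theta<2$ and $L>0$. Let $b_t\in[0,2]$ and $\delta_t\ge0$ be step functions on $[0,L]$, and put $S=\int_0^L(b_t-\delta_t)\,dt$. For each $v\in(0,1)$, there is a function $\Phi\colon[0,L]\times\mathbb N_0\to[0,1]$, continuous and piecewise smooth in $t$, with the following properties.*

*(a) $\Phi(L,k)=(1-v)^k$, and*
$$\partial_t\Phi(t,k)+(b_tk+\theta)\big(\Phi(t,k+1)-\Phi(t,k)\big)+\delta_tk\big(\Phi(t,k-1)-\Phi(t,k)\big)=0 .$$
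*(b) $|\Phi(t,k+1)-\Phi(t,k)|\le ve^{2L}$.*

*(c) $\Phi(0,k)\le\big((k+1)e^Sv\big)^{-\theta/2}$.*

*Proof.* Solve $\dot u_t=-(b_t-\delta_t)u_t+b_tu_t^2$ backward from $u_L=v$. The solution stays in $(0,1]$ because $\delta_t\ge0$, and $u_t\le ve^{2(L-t)}$. Set
$$\Phi(t,k)=(1-u_t)^k\exp\Big(-\theta\int_t^Lu_s\,ds\Big).$$
Differentiation gives (a). The difference in (b) is at most $u_t$.

For (c), integrate $\frac d{dt}\log u_t=-(b_t-\delta_t)+b_tu_t$ to get
$$\theta\int_0^Lu_t\,dt\ge\frac\theta2\int_0^Lb_tu_t\,dt=\frac\theta2\Big(S+\log\frac v{u_0}\Big).$$
Since $\theta/2<1$, it follows that $\Phi(0,k)\le\big(u_0(1-u_0)^k\big)^{\theta/2}(e^Sv)^{-\theta/2}$. Finally, $u(1-u)^k\le1/(k+1)$ on $[0,1]$. ∎

We now transfer this estimate to the urn. From here on, $L=\frac1{24}\log N$.

**Lemma 4.** *Let $\theta<2$. If the chain starts in a state with $n_i=k$ and $k+1\le L$, then*
$$\mathbb E\int_0^Lg(n(t))\,dt\le\frac5\theta .$$

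*Proof.* *Step 1: an urn without $i$.* Let $n'(0)$ arise from $n(0)$ by giving the $k$ balls of type $i$ some other label. Let $n'$ evolve with rates $q'_{jl}=q_{jl}$ for $l\ne i$ and $q'_{ji}=0$. Then $n'_i\equiv0$.

Sample the entire path of $n'$ on $[0,L]$ first, and construct $n$ from it as follows. When $n'$ makes a jump $j\to l$, the chain $n$ makes the same jump with probability $\min\{1,q_{jl}(n)/q'_{jl}(n')\}$, evaluated just before the jump. In addition, $n$ makes the jump $j\to l$ on its own at rate $(q_{jl}(n)-q'_{jl}(n'))^+$.

The pair $(n,n')$ is a Markov chain, and $n$ is a copy of the urn process. No jump of $n'$ involves $i$. Hence, *conditionally on the whole path of $n'$*, the count $n_i$ still jumps at the rates (1).

*Step 2: the two urns stay close.* Let $D=\frac12|n-n'|$, so that $D(0)=k$ and $n_i\le D$. Joint jumps leave $D$ unchanged. Every other jump increases it by at most 1, and these jumps have total rate
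$$\sum_{j\ne l}|q_{jl}(n)-q'_{jl}(n')|\le\frac2N\sum_{j,l}|n_jn_l-n'_jn'_l|+\mu|n-n'|+\theta\le10(D+1).$$
The drift of $W=(D+1)(D+2)$ is therefore at most $20W$. Since $W(0)\le L(L+1)\le e^{2L}$, Grönwall's inequality gives
$$\int_0^L\mathbb EW(t)\,dt\le\frac{e^{22L}}{20}.\tag{4}$$

*Step 3: comparison with a branching process.* Put $a'=(An')_i/N$, $b_t=1+a'(t)$, and $\delta_t=1-a'(t)+\mu'$. We have $|a-a'|\le2D/N$ and $x_i\le D/N$. The two rates in (1) thus differ from $b_tn_i+\theta$ and $\delta_tn_i$ by a total of at most $(6D^2+2D)/N\le6W/N$.

Condition on the path of $n'$, and write $\mathbb E'$ for the conditional expectation. Dynkin's formula for $\Phi(t,n_i(t))$, together with Lemma 3(a) and (b), gives
$$\mathbb E'(1-v)^{n_i(L)}\le\Phi(0,k)+v\xi,\qquad\text{where }\ \xi=\frac{6e^{2L}}N\int_0^L\mathbb E'W(t)\,dt .$$
By (4) and $e^{24L}=N$, we have $\mathbb E\xi\le\frac3{10}$.

Let $Z=(k+1)e^S$. By (3), Lemma 3(c), and $\Phi\le1$,
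$$\mathbb E'H(n_i(L))\ge\int_0^1\big(1-(Zv)^{-\theta/2}\big)^+\frac{dv}v-\xi\ge\log Z-\frac2\theta-\xi .$$
The last inequality is trivial for $Z\le1$, and follows by integrating over $[1/Z,1]$ otherwise. Since $\log(k+1)\ge H(k)-1$,
$$\mathbb EH(n_i(L))-H(k)\ge\mathbb ES-\frac2\theta-\frac{13}{10}.$$
Now $S=\int_0^L(2a'-\mu')\,dt$, and (4) gives $\mathbb E\int_0^L2|a-a'|\,dt\le\frac15$. Hence
$$\mathbb E\int_0^Lg\,dt=\mathbb E\int_0^L(2a-\mu)\,dt-\big(\mathbb EH(n_i(L))-H(k)\big)\le\frac2\theta+\frac32\le\frac5\theta .\qquad∎$$

*Proof of Theorem 1.* Regret is at most 1, so we may assume $r\le\frac12$. If $\theta\ge2$, which holds when $rN\ge2d$, Lemma 2 gives $\mathbb E_\pi g\le0$.

Let $\theta<2$ and put $h=g-5/(\theta L)$. By Lemma 2, $h\le0$ whenever $n_i+1>L$. Open a window of length $L$ at the first time at which $n_i+1\le L$. After it closes, wait for the next such time, and repeat.

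Outside the windows, $h\le0$. By Lemma 4 and the strong Markov property, the integral of $h$ over each window has nonpositive expectation given the past at its opening. Sum over the windows opened before time $T$. At most one of them extends beyond $T$, so
$$\mathbb E\int_0^Th(n(t))\,dt\le L\max|h| .$$
Dividing by $T$ and letting $T\to\infty$ yields $\mathbb E_\pi g\le120/(\theta\log N)$.

Since $i$ was arbitrary, $\operatorname{reg}(\bar x)\le\mu/2+60/(\theta\log N)$, without the second term if $\theta\ge2$. The theorem follows from (2), $\mu\le2r$, and $\theta\ge rN/d$. ∎

## B The Urn Below the Threshold

This section proves the following statement.

**Proposition 2.** *Consider $R^d$ along a sequence of triples with $d\ge4$, $r\to0$, $\log d=o(N)$, and $\theta\log N\le\Lambda$ for a constant $\Lambda$. Then $\liminf\operatorname{reg}(w)>0$. If $\theta\log N\to0$, the probabilities that $w$ assigns to the three classes converge to $(\frac25,\frac15,\frac25)$.*

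We work under these hypotheses, which imply $N\to\infty$ and $\mu,\theta\to0$. We take $N$ large, and constants may depend on $\Lambda$.

### B.1 The Chain of Class Counts

From now on, $n_1,n_2,n_3$ count the balls in the three *classes*, with indices modulo 3. Put $m=n_1+n_2+n_3$ and $(\theta_1,\theta_2,\theta_3)=(\theta,\theta,2\theta)$. The class counts form a Markov chain with four kinds of jumps.

- *Duels.* A ball moves from class $j$ to class $j\pm1$ at rate $(1\pm\frac13)n_jn_{j\pm1}/N$.
- *Births.* An inferior ball joins class $j$ at rate $\frac43n_j(1-m/N)$.
- *Deaths.* A ball of class $j$ becomes inferior at rate $n_j\big(\frac23(1-m/N)+(d-4)\theta/N\big)$.
- *Arrivals.* A ball outside class $j$ mutates into it at rate $\theta_j(1-n_j/N)$.

In total, $n_i$ increases at rate $n_ib_i+\theta_i(1-n_i/N)$ and decreases at rate $n_i\delta_i$, where
$$b_i=\frac43-\frac{4n_i+2n_{i+1}}{3N},\qquad\delta_i=\frac23+\mu_i+\frac{2(n_{i+1}-n_i)}{3N},\qquad\mu_i=\mu-\frac{\theta_i}N\ge0.\tag{5}$$
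The stationary flows between $\{n_i=k\}$ and $\{n_i=k+1\}$ balance, so
$$\tfrac23(k+1)\big(1-\tfrac{k+1}N\big)\,\pi(n_i=k+1)\le\big(\tfrac43k+2\theta\big)\,\pi(n_i=k).$$
By induction, for every fixed $K$,
$$\pi(1\le n_i\le K)=O(\theta).\tag{6}$$

Call a state *good* if $m\ge N/2$. Write $\langle f\rangle=\mathbb E_\pi[f\mathbf 1_{\text{good}}]$ and $\langle f;B\rangle=\langle f\mathbf 1_B\rangle$. The next lemma allows us to ignore all other states.

**Lemma 5.** *We have $\mathbb E_\pi[1-m/N]\to0$. Moreover, $|\langle\mathcal L\phi\rangle|\le\theta e^{-N/4}$ for every function $\phi$ of the class counts with $|\phi|\le N$.*

*Proof.* The number $N-m$ of inferior balls is a birth–death chain. At $k$, its upward and downward rates are
$$\frac{N-k}N\Big(\frac23k+(d-4)\theta\Big)\qquad\text{and}\qquad\frac kN\Big(\frac43(N-k)+4\theta\Big).$$
Let $J_k$ be the stationary flow from $k$ to $k+1$, which equals the reverse flow. Then $J_0\le d\theta$, and $J_k\le\frac12(1+2\mu N/k)J_{k-1}$ for $1\le k<N$. We have $d=e^{o(N)}$ and
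$$\frac1N\sum_{k=1}^N\log\Big(1+\frac{2\mu N}k\Big)\le\int_0^1\log\Big(1+\frac{2\mu}t\Big)dt\to0 .$$
Hence $J_k\le\theta2^{-k}e^{o(N)}$ uniformly in $k$.

For $1\le k<N$, the upward rate is at least $\frac13$, so $\pi(N-m=k)\le3J_k$. Also, $\pi(m=0)=J_{N-1}/(4\theta)$. This proves the first claim.

The total jump rate of the class counts is $4\theta$ when $m=0$ and at most $2N$ otherwise. The states that are not good therefore contribute at most $\theta2^{-N/2}e^{o(N)}$ in absolute value to $\mathbb E_\pi\mathcal L\phi=0$. ∎

Define
$$y_i=\frac{n_i}m,\qquad\sigma=y_1y_2+y_2y_3+y_3y_1,\qquad Y=Ny_1y_2y_3,$$
with $y=0$ if $m=0$. Thus $\sigma$ is small when one class dominates, and $Y=0$ when a class is absent. All pointwise estimates below refer to good states.

Every jump changes $y$ by $O(1/N)$ and $Y$ by $O(1)$. For any $\phi$,
$$\mathcal L(y_j\phi)=y_j\mathcal L\phi+\sum q\,(y_j^*-y_j)\,\phi^*,\tag{7}$$
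where the sum runs over all jumps, $q$ is the rate of the jump, and a star marks the value after it.

Arrivals contribute $O(\theta/N)$ to $\sum q\,|y_j^*-y_j|$. Births and deaths occur at the same rate per ball in all classes, so they cause no drift of $y_j$. Using $y_j(1-y_j)\le\sigma$, the jumps other than arrivals satisfy
$$\sum q\,(y^*_j-y_j)=\frac{2m}{3N}\,y_j(y_{j-1}-y_{j+1}),\qquad\sum q\,|y^*_j-y_j|=O(\sigma).\tag{8}$$

### B.2 Coexistence of the Three Classes

**Lemma 6.** *We have $\mathcal LY\le4\theta\sigma-6Y/N$. Moreover, if $\frac12\le s\le1-2000\theta$, then*
$$\mathcal L(Y^s)\le\begin{cases}8\theta\sigma^s&\text{if }Y=0,\\-10^{-3}(1-s)\,\sigma Y^{s-1}&\text{if }Y>0.\end{cases}$$

*Proof.* Write $Y=Nn_1n_2n_3/m^3$, and let $A_{lj}=\pm\frac13$ be the margins between classes. Duels contribute
$$\frac YN\sum_{j\ne l}(1+A_{lj})(n_j-n_l-1)=-\frac{6Y}N$$
to $\mathcal LY$, since the rows and columns of this matrix sum to zero. Births and deaths contribute nonnegative multiples of
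$$\frac{m+3}{(m+1)^3}-\frac1{m^2}\qquad\text{and}\qquad\frac{m-3}{(m-1)^3}-\frac1{m^2},$$
both of which are negative. An arrival in class $l$ does not decrease $m$, so it increases $Y$ by at most $2y_{l-1}y_{l+1}$. This proves the first claim. It also proves the case $Y=0$, in which only arrivals change $Y$.

Let $Y>0$. By concavity, each jump changes $Y^s$ by at most $sY^{s-1}(Y^*-Y)$. Let $i$ be a smallest class and $j$ a largest one.

If $n_i>n_j/2$, all $y_l$ are at least $\frac15$. Then $\mathcal LY\le4\theta-\frac6{125}\le-\frac1{25}$, which suffices.

If $n_i\le n_j/2$, consider the duel that moves a ball from $i$ to $j$. Its rate is at least $n_i/9$, because $n_j\ge N/6$. It multiplies $Y$ by $1-\zeta$ for some $\zeta\in[1/(2n_i),1]$. For this jump, use the stronger bound $(1-\zeta)^s\le1-s\zeta-\frac12s(1-s)\zeta^2$. Since $Y/n_i\ge\sigma/3$,
$$\mathcal L(Y^s)\le sY^{s-1}\Big(\mathcal LY-\frac{(1-s)Y}{72n_i}\Big)\le sY^{s-1}\sigma\Big(4\theta-\frac{1-s}{216}\Big).$$
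The claim follows from $4\theta\le(1-s)/500$ and $s\ge\frac12$. ∎

Put $\omega=\theta+\langle\sigma\rangle$, and define
$$\tau_i=\langle y_{i-1};\,n_i=0\rangle,\qquad\rho_i=\Big\langle\frac mN\,y_{i-1}y_{i+1};\,n_i=0\Big\rangle,\qquad\tau=\tau_1+\tau_2+\tau_3\le1 .$$
Informally, $\tau_i$ is the share of time for which class $i-1$ dominates while class $i$, which beats it, is absent. The quantity $\rho_i$ measures how often the lead changes in the absence of class $i$.

**Lemma 7.** *(a) For every fixed $K$, $\langle\sigma;\,0<Y\le K\rangle=o(\omega)$.*

*(b) $\langle\sigma\rangle=O(\rho_1+\rho_2+\rho_3)+o(\theta)$.*

*Proof.* For every $s$ as in Lemma 6, Lemmas 5 and 6 give
$$10^{-3}(1-s)\,\langle\sigma Y^{s-1};\,Y>0\rangle\le8\theta\,\langle\sigma^s;\,Y=0\rangle+\theta e^{-N/4}.$$
For (a), take $s=\frac12$ and use $\theta\langle\sqrt\sigma\rangle\le\theta\sqrt{\langle\sigma\rangle}\le\sqrt\theta\,\omega$.

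For (b), take $s=1-2000\Lambda/\log N$, so that $\theta/(1-s)\le1/2000$. Since $Y\le N$, we have $Y^{s-1}\ge e^{-2000\Lambda}$. Since $\sigma$ is either zero or at least $N^{-2}$, we have $\sigma^s\le e^{4000\Lambda}\sigma$. Therefore
$$\langle\sigma;\,Y>0\rangle=O(\langle\sigma;\,Y=0\rangle)+o(\theta).$$
Finally, $\langle\sigma;\,Y=0\rangle\le2(\rho_1+\rho_2+\rho_3)$. ∎

### B.3 Waiting Times

We next show that the time spent waiting for a class is inversely proportional to its number of alternatives.

**Lemma 8.** *We have $\langle\sigma\rangle=O(\theta\tau)+o(\theta)$ and $(\tau_1,\tau_2,\tau_3)=\frac\tau5(2,2,1)+o(1)$.*

*Proof.* *Step 1: relating $\tau_i$ to $\rho_i$.* Fix $i$ and let $\kappa=\frac12+\frac34\mu_i$, which tends to $\frac12$. Then
$$\mathcal L\kappa^{n_i}=(1-\kappa)\kappa^{n_i}\Big[n_i\Big(\frac{\delta_i}\kappa-b_i\Big)-\theta_i\Big(1-\frac{n_i}N\Big)\Big].$$
By (5), $\delta_i/\kappa-b_i=O(1-y_{i-1})$. When $n_i=0$, only arrivals change $n_i$. Hence (7) and (8) give
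$$\mathcal L(y_{i-1}\kappa^{n_i})=\Big[\frac{2m}{3N}y_{i-1}y_{i+1}-(1-\kappa)\theta_iy_{i-1}\Big]\mathbf 1_{n_i=0}+O\big((\theta+\sigma n_i)\kappa^{n_i}\mathbf 1_{n_i>0}\big)+O\Big(\frac\theta N\Big).$$

We claim that the middle term has mean $o(\omega)$. Fix $K$. The states with $n_i>K$ contribute $O\big(\omega\sup_{k>K}k(3/4)^k\big)$. On $\{1\le n_i\le K\}$, there are three contributions.

- The summand $\theta$ contributes $O(\theta^2)$, by (6).
- Where $Y>0$, we have $Y\le2K$, so $\sigma n_i$ contributes $o(\omega)$ by Lemma 7(a).
- Where $Y=0$, another class is empty and $\sigma\le y_i\le2K/N$, so $\sigma n_i$ contributes $O(\theta/N)$ by (6).

Letting $K\to\infty$ after $N\to\infty$ proves the claim. Lemma 5 now yields
$$\theta_i\tau_i=\tfrac43\rho_i+o(\omega).\tag{9}$$
By Lemma 7(b), $\langle\sigma\rangle=O(\theta\tau)+o(\theta+\langle\sigma\rangle)$. This gives the first assertion and shows that $\omega=O(\theta)$.

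*Step 2: the $\rho_i$ agree.* Let $\chi=(1-Y)^+$. This is a convex function of $Y$ with slopes in $[-1,0]$, so Lemma 6 gives $\mathcal L\chi\ge-4\theta\sigma$. By Lemma 5,
$$\langle|\mathcal L\chi|\rangle\le\langle\mathcal L\chi\rangle+8\theta\langle\sigma\rangle=o(\theta).$$
If $Y=0$, then $\chi^*=1$ after every jump other than an arrival. If $Y$ exceeds a suitable constant $K$, then $\chi^*=0$ after every jump. By (7) and (8),
$$\mathcal L(y_i\chi)=y_i\mathcal L\chi+\frac{2m}{3N}y_i(y_{i-1}-y_{i+1})\mathbf 1_{Y=0}+O\big(\sigma\mathbf 1_{0<Y\le K}\big)+O\Big(\frac\theta N\Big).$$
Taking means and using Lemmas 5 and 7(a), we obtain $\rho_{i+1}-\rho_{i-1}=o(\theta)$. By (9), the three numbers $\theta_i\tau_i$ agree up to $o(\theta)$. This is the second assertion. ∎

It remains to show that $\tau$ does not vanish and that unequal waiting times cause regret.

**Lemma 9.** *The following estimates hold.*

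*(a) $\langle y_3-y_2;\,n_1>0\rangle=o(1)$.*

*(b) $\langle y_{i-1}\rangle=\tau_i+O(\tau\theta\log N)+o(1)$ for each $i$.*

*(c) $\langle y_2;\,n_1=0\rangle=\tau_3+o(1)$.*

*Proof.* Let
$$\eta=\mu+\theta+\Big(1-\frac mN\Big)+\sum_{j:\,n_j>0}\frac1{n_j}.$$
By Lemma 5 and (6), $\langle\eta\rangle\to0$. By Lemma 8, $\langle\sigma\rangle\to0$. The rates (5) give
$$\mathcal LH(n_j)=\tfrac23(y_{j-1}-y_{j+1})\mathbf 1_{n_j>0}+O(\eta),\qquad\sum q\,\big(H(n_j^*)-H(n_j)\big)^2=O(\eta).\tag{10}$$
Applying Lemma 5 to $H(n_1)$ proves (a).

For (b), note that $y_{i-1}(y_{i-1}-y_{i+1})=y_{i-1}+O(\sigma)$. By (7), (8), and (10),
$$\mathcal L\big(y_{i-1}H(n_i)\big)=\tfrac23y_{i-1}\mathbf 1_{n_i>0}+O(\eta)+O\big((\sigma+\theta/N)\log N\big).$$
Now take means and apply Lemmas 5 and 8.

For (c), put $V=H(n_1)+H(n_2)+H(n_3)-2H(N)$. Let $\psi(t)=t$ for $t\le0$ and $\psi(t)=1-e^{-t}$ for $t>0$. The derivative $\psi'$ is bounded and Lipschitz. If some class is empty, then $V\le0$ and $\psi'(V)=1$. Since $\sum_j(y_{j-1}-y_{j+1})=0$, Taylor's formula and (10) give
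$$\mathcal L\psi(V)=-\tfrac23\sum_j(y_{j-1}-y_{j+1})\mathbf 1_{n_j=0}+O(\eta).$$
Consequently,
$$y_2\,\mathcal L\psi(V)=\tfrac23y_2\big(\mathbf 1_{n_1=0}-\mathbf 1_{n_3=0}\big)+O(\eta+\sigma).$$

Apply (7) to $y_2\psi(V)$. Each jump changes $\psi(V)$ by $O(1)$, so the last term in (7) is $O\big((1+|\psi(V)|)(\sigma+\theta/N)\big)$. We always have $|\psi(V)|=O(\log N)$. If $\sigma>0$, the two largest counts have product at least $N^2\sigma/12$, so also $|\psi(V)|\le\log(1/\sigma)+O(1)$. The term is therefore $O(\sqrt\sigma+\theta\log N/N)$, and its mean tends to zero. Lemma 5 now gives (c). ∎

### B.4 Completing the Proofs

*Proof of Proposition 2.* Summing Lemma 9(b) over $i$ gives
$$1=\tau\big(1+O(\theta\log N)\big)+o(1).$$
Since $\theta\log N\le\Lambda$, we have $\liminf\tau>0$.

Alternative 1 beats class 3 and loses to class 2, in both cases by a margin of $\frac13$. By Lemma 5, Lemma 9(a) and (c), and Lemma 8,
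$$3(A\bar x)_1=\langle y_3-y_2;\,n_1=0\rangle+o(1)=\tau_1-\tau_3+o(1)=\frac\tau5+o(1).$$
By (2), $\operatorname{reg}(w)\ge\tau/15-o(1)$, which proves the first claim.

If $\theta\log N\to0$, then $\tau\to1$. Lemmas 8 and 9(b) then give $\langle y\rangle=(\tau_2,\tau_3,\tau_1)+o(1)\to(\frac25,\frac15,\frac25)$. The second claim follows from Lemma 5 and (2). ∎

*Proof of Theorem 2.* Sufficiency follows from Theorem 1. Conversely, suppose that the worst-case regret over profiles of linear orders tends to zero. Lemma 1 gives $r\to0$ and $\log d=o(N)$. If $\lambda$ does not tend to infinity, then $\theta\log N=\lambda/(1-r)$ is bounded along a subsequence. This contradicts Proposition 2. ∎

*Proof of Proposition 1.* Parts 2 and 3 follow from Theorem 1 and Proposition 2.

For part 1, we have $m=N$ in every state and $\theta\to0$. The first inequality of Lemma 6 does not use the bound on $\theta\log N$. It gives $\mathbb E_\pi[y_1y_2y_3]\le\theta\to0$. For fixed $k\ge1$, Taylor's formula and (8) give
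$$\mathcal L(y_iy_{i+1}^k)=\tfrac23\,y_iy_{i+1}^k\big(k-(k+1)y_{i+1}\big)+O(y_1y_2y_3+1/N).$$
Taking expectations and using induction on $k$, we find that $\mathbb E_\pi[y_iy_{i+1}^k]=\frac1k\mathbb E_\pi[y_iy_{i+1}]+o(1)$.

Since $y_i\le1-y_{i+1}$, we have $\sum_{k=1}^Ky_iy_{i+1}^k\le1$. Therefore $\limsup\mathbb E_\pi[y_iy_{i+1}]\le1/H(K)$ for every $K$, and so $\mathbb E_\pi\sigma\to0$. The claim follows from $\max_iy_i\ge\sum_iy_i^2=1-2\sigma$. ∎
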